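# CENTRAL LIMIT THEOREMS FOR DENSITY ESTIMATORS OF RANDOM FIELDS SAMPLED BY NON-POISSON POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a stationary real random field on $R^d$ with bounded marginal density $f$ be observed, in regularly growing domains, at the points of an independent simple point process $N$. The dependence of the field is restricted only through its two-dimensional distributions, by an integrable maximal correlation and a local non-degeneracy condition. We study the kernel estimator of $f$ at continuity points, with a random band-width equivalent to a deterministic one. For every stationary ergodic $N$ with finite local second moments, the centered and normalized estimator splits into a part with a normal limit of variance $(1-\kappa)\sigma^2$ and an asymptotically independent part whose variance tends to $\kappa\sigma^2$. Here $\sigma^2$ is the variance for independent data, and $\kappa\in[0,1]$ measures the atoms of the conditional mean of $N$ given its remote past. If $\kappa=0$, the usual central limit theorem follows with no mixing rate for $N$. This covers, within the above class, Gibbs, Cox, Hermitian determinantal and non-arithmetic renewal processes. If $\kappa>0$ and the atoms are periodic, there is a field for which the limit is not normal. A version for non-stationary $N$ contains Takahata's theorem for Poisson sampling.

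*2020 Mathematics Subject Classification:* Primary 62G07; Secondary 60F05, 60G55, 62M40.

*Key words and phrases:* marked point process, kernel density estimator, random band-width, tail σ-field, martingale, central limit theorem.

## 1. Introduction

Spatial data often consist of the values of a random field $X=\{X_z:z\in R^d\}$ at irregular sites. If the sites $z_i$ form a point process $N$ independent of $X$, the data are the marked point process
$$\sum_i\delta(z_i,X_{z_i}).$$
This paper asks for which $N$ the kernel estimator of the density $f$ of $X_z$ is asymptotically normal.

Takahata [16, Theorems 3.4 and 3.5] proved asymptotic normality for Poisson $N$, with a band-width depending on the number of observed points. His mixing coefficient compares only two sites with two other sites. His proof uses the fact that Poisson points are independent once their number is given, and he left the non-Poisson case in dimension $d\ge2$ open.

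Other sampling schemes were considered by Masry [12] for $d=1$ and by Ellis [5] with non-random band-widths. Later central limit theorems control the dependence between large groups of observations. For strongly mixing fields, see El Machkouri [6] on the lattice and Lu and Tjøstheim [10] for irregular sites. Brandes, Curato and Stelzer [2] transfer such conditions through renewal sampling. For empirical distributions of marks, Pawlas [15] assumes strong mixing of both $X$ and $N$, and Błaszczyszyn, Yogeshwaran and Yukich [1, Section 11.1] assume fast mixing of the correlations of all orders of both. Rates of normal approximation under mixing conditions are given in [4].

We settle the non-Poisson problem for the marginal density under weaker assumptions on $X$ than those of [16]. Our assumptions involve one site against one other site. Theorem 3.1 applies to every stationary ergodic simple point process with finite local second moments. It shows that the only possible obstruction to the usual limit comes from the atoms of the conditional mean of $N$ given its remote past. When there are no such atoms, neither a mixing rate nor summability of covariances is needed for $N$. Theorem 3.2 treats non-stationary $N$ and contains Takahata's two theorems. In Section 5 we verify the condition for the standard models, and show that it is necessary for renewal processes and jittered lattices. The joint density estimators of [16] are not treated.

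The proof subtracts from the estimator a compensator built from large blocks of space. The use of the randomness of the sites to obtain a martingale is due to Takahata. Wu and Mielniczuk [17] split kernel estimators for linear processes into a martingale and a smoother predictable part. Jensen and Künsch [9] showed that conditional centering can replace mixing for Gibbs processes. The new step here is that, as the band-width shrinks, the variance of the compensator is determined by its atoms alone, and these can be controlled by reverse martingale convergence without any rate.

## 2. Preliminaries

Let $X$ be a jointly measurable, strictly stationary real random field with marginal density $f$, and let $N$ be a simple point process on $R^d$. They are defined on the two factors of a product probability space, and $\mathcal X$ denotes the σ-field of the first factor. We write $|z|$ for the maximum norm, $|V|$ for volume, and $c$ for constants that may change from line to line. Put
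$$\rho(r)=\sup_{|z|\ge r}\ \sup_{\phi,\psi}|\mathrm{Corr}(\phi(X_0),\psi(X_z))|,\tag{2.1}$$
where $\phi(X_0)$ and $\psi(X_z)$ are square-integrable and not constant.

Fix bounded Borel sets $V_n$, let $N_n=N|_{V_n}$, and suppose that $v_n=EN(V_n)$ is finite and tends to infinity. For a kernel $K$ and a positive random band-width $\hat h_n$, the estimator is
$$f_{V_n}(x)=\frac1{N(V_n)\hat h_n}\int_{V_n}K\Big(\frac{X_z-x}{\hat h_n}\Big)N(dz),\tag{2.2}$$
with the value $0$ if $N(V_n)=0$. The choice in [16] is $\hat h_n=h_{N(V_n)}$.

Let $C_k=k+[0,1)^d$ for $k\in Z^d$, and let $\mathcal D_j(k)$ be the partition of $C_k$ into cubes of side $2^{-j}$. For a finite signed measure $\eta$ with variation $|\eta|$, put
$$\|\eta\|^2=\sum_k|\eta|(C_k)^2,\qquad q(\eta)=\sum_z\eta(\{z\})^2,$$
$$p_\delta(\eta)=(|\eta|\otimes|\eta|)\{(z,z'):0<|z-z'|<\delta\}.$$

For a positive integer $r$, let $\mathcal F(k,r)$ be generated by the restriction of $N$ to the complement of the orthant $k+[-r,\infty)^d$. The *remote past* of $N$ is
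$$\mathcal T=\bigcap_r\mathcal F(0,r).$$
It is invariant under translations, and is contained in every $\mathcal F(k,r)$ and in the usual tail σ-field.

For a σ-field $\mathcal G$, we denote by $E\{N|\mathcal G\}$ the mean measure of a regular conditional distribution of $N$. Its mass at $z$ is the conditional probability that $z$ is a point of $N$, so its atoms have mass at most $1$.

Put $\mathcal H=\mathcal X\vee\mathcal T$. We say that random vectors $Y_n$ converge to a law $\pi$ *given $\mathcal H$* if, for every $\theta$, $E\{e^{i\langle\theta,Y_n\rangle}|\mathcal H\}$ tends in probability to the characteristic function of $\pi$ at $\theta$. This implies convergence in distribution, and it is unaffected by adding terms that tend to $0$ in probability.

**Lemma 2.1.** *Suppose $EN(C_k)^2<\infty$. For $\mathcal G'\subset\mathcal G$, let $\nu'$ and $\nu$ be the restrictions to $C_k$ of $E\{N|\mathcal G'\}$ and $E\{N|\mathcal G\}$. Then*
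$$\sum_{Q\in\mathcal D_j(k)}E\nu(Q)^2\downarrow Eq(\nu)\quad(j\to\infty),\qquad Eq(\nu-\nu')=Eq(\nu)-Eq(\nu').$$

**Proof.** For a signed measure $\eta$ on $C_k$, the sum $\sum_Q\eta(Q)^2$ is the $\eta\otimes\eta$-measure of $\bigcup_QQ\times Q$. These sets decrease to the diagonal. Hence the sum tends to $q(\eta)$, monotonically if $\eta\ge0$, and it is bounded by $|\eta|(C_k)^2$. Now use dominated convergence and the identity $E(\nu(Q)-\nu'(Q))^2=E\nu(Q)^2-E\nu'(Q)^2$. ∎

The next lemma is a conditional form of McLeish's theorem [13], with his proof.

**Lemma 2.2.** *For each $n$ let $D_{n1},\dots,D_{nk_n}$ be martingale differences for a filtration whose initial σ-field contains $\mathcal H$. Suppose that $E\max_lD_{nl}^2\to0$ and that $\sum_lD_{nl}^2$ tends in probability to a constant $\sigma^2\ge0$. Then $E\{\exp(i\sum_lD_{nl})|\mathcal H\}\to e^{-\sigma^2/2}$ in $L^1$.*

**Proof.** Multiply $D_{nl}$ by the indicator of $\{\sum_{l'<l}D_{nl'}^2\le\sigma^2+1\}$. This changes the $n$-th row with probability tending to $0$. For the new array, $T_n=\prod_l(1+iD_{nl})$ satisfies
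$$|T_n|^2\le e^{\sigma^2+1}(1+\max_lD_{nl}^2),\qquad E\{T_n|\mathcal H\}=1.$$
Since $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$ as $x\to0$, the difference $\exp(i\sum_lD_{nl})-e^{-\sigma^2/2}T_n$ tends to $0$ in probability. It is bounded in $L^2$, so it tends to $0$ in $L^1$. Take conditional expectations. ∎

## 3. Main Results for $f_V(x)$

Fix distinct real numbers $x_1,\dots,x_m$. The following conditions are assumed in Sections 3 and 4.

**A.1** $K$ is bounded and integrable, and $\int K(u)du=1$.

**A.2** $f$ is bounded, and continuous at $x_1,\dots,x_m$.

**A.3** There are constants $b_n\to0$ with $v_nb_n\to\infty$ and $\hat h_n/b_n\to1$ in probability. Either $\hat h_n$ is a function of $N$ alone, or $K$ is locally absolutely continuous with $\int u^2K'(u)^2du<\infty$.

**A.4** $\int_{R^d}\rho(|z|)dz<\infty$.

**A.5** For all $0<a<a'$ and all $i,l\le m$,
$$\sup_{a\le|z|\le a'}P(|X_0-x_i|\le h,\ |X_z-x_l|\le h)=o(h)\qquad(h\to0).$$

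Put $\bar f(x,h)=\int K(u)f(x+hu)du$ and $K_{i,h}(y)=K((y-x_i)/h)-h\bar f(x_i,h)$, so that $EK_{i,h}(X_0)=0$. Define
$$W_n=\Big(\sqrt{N(V_n)\hat h_n}\,\{f_{V_n}(x_i)-\bar f(x_i,\hat h_n)\}\Big)_{i\le m},$$
$$\Sigma=\int K^2(u)du\cdot\mathrm{diag}(f(x_1),\dots,f(x_m)).$$

We first consider stationary point processes.

**S.1** $N$ is stationary and ergodic with intensity $\lambda>0$, and $EN(C_0)^2<\infty$.

**S.2** For every $r>0$, the $r$-neighborhood of the boundary of $V_n$ has volume $o(|V_n|)$.

Under S.1 put
$$\mu=E\{N|\mathcal T\},\qquad \kappa=\frac1\lambda E\sum_{z\in C_0}\mu(\{z\})^2\in[0,1],\tag{3.1}$$
and define the $\mathcal H$-measurable vector
$$R_n=\Big((v_nb_n)^{-1/2}\int_{V_n}K_{i,b_n}(X_z)\mu(dz)\Big)_{i\le m}.$$
The constant $\kappa$ depends only on the law of $N$. It vanishes exactly when $\mu$ almost surely has no atoms.

**Theorem 3.1.** (Central Limit Theorem) *Assume S.1 and S.2. Then*
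$$W_n-R_n\longrightarrow\mathcal N(0,(1-\kappa)\Sigma)\quad\text{given }\mathcal H,\tag{3.2}$$
*while $ER_n=0$ and $\mathrm{Cov}(R_n)\to\kappa\Sigma$. Moreover:*

(i) *If $\kappa=0$, then $W_n\to\mathcal N(0,\Sigma)$ given $\mathcal H$, and hence in distribution.*

(ii) *If $\Sigma\ne0$ and $W_n\to\mathcal N(0,\Sigma)$ given $\mathcal H$, then $\kappa=0$.*

(iii) *For any value of $\kappa$, $W_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$ if and only if $R_n\xrightarrow{\mathcal D}\mathcal N(0,\kappa\Sigma)$.*

For non-stationary processes and domains of arbitrary shape, consider the following conditions.

**N.1** $N(V_n)/v_n\to1$ in probability.

**N.2** $E\|N_n\|^2=O(v_n)$.

**N.3** $\lim_{\delta\to0}\limsup_nv_n^{-1}Ep_\delta(N_n)=0$.

**N.4** $\inf_{j,r}\limsup_nv_n^{-1}e_n(j,r)=0$, where
$$e_n(j,r)=\sum_k\sum_{Q\in\mathcal D_j(k)}E\big[E\{N_n(Q)|\mathcal F(k,r)\}^2\big].$$

**Theorem 3.2.** *Assume N.1–N.4. Then $W_n\to\mathcal N(0,\Sigma)$ given $\mathcal H$.*

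**Corollary 3.3.** *Assume either S.1, S.2 and $\kappa=0$, or N.1–N.4. Suppose that $f$ has a bounded second derivative, that $\int u^2|K(u)|du<\infty$ and $\int uK(u)du=0$, and that $(v_nb_n^5)^{1/2}\to\gamma<\infty$. Then*
$$\Big(\sqrt{N(V_n)\hat h_n}\,\{f_{V_n}(x_i)-f(x_i)\}\Big)_{i\le m}\xrightarrow{\mathcal D}\mathcal N\Big(\Big(\frac\gamma2f''(x_i)\int u^2K(u)du\Big)_{i\le m},\ \Sigma\Big).$$

**Remark.** Corollary 3.3 with $\gamma=0$ contains Theorems 3.4 and 3.5 of [16]. For a Poisson process with bounded intensity function, N.1 is clear, and
$$E\|N_n\|^2\le cv_n,\qquad Ep_\delta(N_n)\le c\delta^dv_n,\qquad e_n(j,r)\le c2^{-jd}v_n.$$
An unbounded domain of finite volume can be replaced by a bounded subset that contains all its points with probability tending to $1$.

The band-width conditions of [16] give A.3 with $b_n=h_{[v_n]}$, and a density with bounded second derivative satisfies A.2. Adding a suitable second site to each of $\{0\}$ and $\{z\}$ shows that $\rho$ is at most the coefficient $\rho_1$ of [16], so A.4 holds. The bounded joint densities assumed there give A.5 with $O(h^2)$.

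Thus, even for Poisson sampling, the integrability condition (C.6) on joint densities and the kernel tail condition (C.7) of [16] are unnecessary. The band-width may also have the optimal order $v_n^{-1/5}$. For kernels satisfying the second alternative of A.3, it may depend on the marks.

## 4. Proofs of Theorems 3.1, 3.2 and Corollary 3.3

Fix $\theta\in R^m$ and put
$$\xi_n(z)=b_n^{-1/2}\sum_i\theta_iK_{i,b_n}(X_z),\qquad\xi_n(\eta)=\int\xi_n(z)\eta(dz),$$
$$s_n^2=E\xi_n(0)^2,\qquad s^2=\langle\theta,\Sigma\theta\rangle.$$
The first two lemmas are stated for non-random finite signed measures $\eta$. By independence they apply conditionally to measures determined by $N$.

**Lemma 4.1.** *If $E\phi(X_0)=0$, then*
$$E\Big(\int\phi(X_z)\eta(dz)\Big)^2\le c\,E\phi(X_0)^2\,\|\eta\|^2.$$

**Proof.** For any $g\ge0$ on $Z^d$, the inequality $2ab\le a^2+b^2$ gives
$$\sum_{k,k'}g(k-k')|\eta|(C_k)|\eta|(C_{k'})\le\|\eta\|^2\sum_kg(k).\tag{4.1}$$
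Apply this with $g(k)=\rho((|k|-1)^+)$, which is summable by A.4 and the monotonicity of $\rho$. ∎

**Lemma 4.2.** *We have $s_n^2\to s^2$, $E\xi_n(0)^4\le c/b_n$, and*
$$\sup_{a\le|z|\le a'}E|\xi_n(0)\xi_n(z)|\to0\qquad(0<a<a').\tag{4.2}$$
*For each $\delta>0$ there are numbers $\varepsilon_n(\delta)\to0$ such that, for all $\eta$,*
$$|E\xi_n(\eta)^2-s_n^2q(\eta)|\le s_n^2p_\delta(\eta)+\varepsilon_n(\delta)\|\eta\|^2.\tag{4.3}$$

**Proof.** Let $K^A=K1_{[-A,A]}$ and $\xi_n^A(z)=b_n^{-1/2}\sum_i\theta_iK^A((X_z-x_i)/b_n)$. By A.1 and A.2,
$$E(\xi_n(0)-\xi_n^A(0))^2\le cb_n+c\int_{|u|>A}K^2(u)du.$$
For large $n$ the summands of $\xi_n^A(0)$ have disjoint supports, so
$$E\xi_n^A(0)^2\to\sum_i\theta_i^2f(x_i)\int_{-A}^AK^2(u)du.$$
By A.5, (4.2) holds for $\xi_n^A$. Letting $A\to\infty$ and using the Schwarz inequality, we obtain $s_n^2\to s^2$ and (4.2). The fourth moment bound follows from $|\xi_n|\le cb_n^{-1/2}$.

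Put $\Gamma_n(z)=E\xi_n(0)\xi_n(z)$, so that $E\xi_n(\eta)^2=\iint\Gamma_n(z-z')\eta(dz)\eta(dz')$. The diagonal contributes $s_n^2q(\eta)$. The pairs with $0<|z-z'|<\delta$ contribute at most $s_n^2p_\delta(\eta)$ in absolute value. For the other pairs use (4.1) with
$$g_n(k)=\sup\{|\Gamma_n(z)|:z\in k+(-1,1)^d,\ |z|\ge\delta\},$$
where an empty supremum is $0$. By (4.2), $g_n(k)\to0$ for each $k$. Also $g_n(k)\le c\rho((|k|-1)^+)$. Hence $\varepsilon_n(\delta)=\sum_kg_n(k)\to0$. ∎

Next we remove the randomness of the band-width. Put
$$Z_n(t)=\Big((v_nb_n)^{-1/2}\int K_{i,tb_n}(X_z)N_n(dz)\Big)_{i\le m},$$
so that $\langle\theta,Z_n(1)\rangle=v_n^{-1/2}\xi_n(N_n)$.

**Lemma 4.3.** *Under N.1 and N.2, $W_n-Z_n(1)\to0$ in probability.*

**Proof.** Let $t_n=\hat h_n/b_n$. On $\{N(V_n)>0\}$ we have $W_n=\{v_n/(N(V_n)t_n)\}^{1/2}Z_n(t_n)$. By Lemma 4.1, $Z_n(1)$ is bounded in $L^2$. It is therefore enough to show that $Z_n(t_n)-Z_n(1)\to0$ in probability.

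If $t_n$ is a function of $N$, Lemma 4.1 gives
$$E\{|Z_n(t_n)-Z_n(1)|^2\,|\,N\}\le c\,\frac{\|N_n\|^2}{v_n}\int\{K(u/t_n)-K(u)\}^2du.$$
This tends to $0$ in probability, because dilation is continuous in $L^2(R)$.

In the other case of A.3, put $J(u)=uK'(u)$, and define $\tilde Z_n(t)$ as $Z_n(t)$ with $J$ in place of $K$, also in the centering. From $K(u/t)-K(u)=-\int_1^tJ(u/w)\,dw/w$ and Fubini's theorem,
$$Z_n(t)-Z_n(1)=-\int_1^t\tilde Z_n(w)\frac{dw}w.$$
Since $J\in L^2(R)$, Lemma 4.1 gives $E|\tilde Z_n(w)|\le c$ for $1/2\le w\le2$. Hence $E\sup_{|t-1|\le\varepsilon}|Z_n(t)-Z_n(1)|\le c\varepsilon$ for $\varepsilon\le1/2$, and the claim follows. ∎

We now construct the compensator. For a positive integer $L$ and a shift $a\in\{0,\dots,L-1\}^d$, call the cubes $a+Lk+[0,L)^d$, $k\in Z^d$, *blocks*, and order them lexicographically in $k$. For a block $B$, let $\mathcal G_B$ be generated by $\mathcal T$ and the restrictions of $N$ to all earlier blocks. Put
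$$\nu_n=\sum_BE\{N_n|_B\,|\,\mathcal G_B\}.$$

Call a unit cube $C_k\subset B$ *$r$-deep* if each coordinate of $k$ exceeds that of the lower corner of $B$ by at least $r$. Every earlier block then lies outside $k+[-r,\infty)^d$. Therefore
$$\mathcal G_B\subset\mathcal F(k,r)\qquad\text{if }C_k\subset B\text{ is }r\text{-deep}.\tag{4.4}$$
The proportion of unit cubes in a block that are not $r$-deep is at most $dr/L$.

**Lemma 4.4.** *Assume N.2. Let $\mu_n$ be either $0$ or $E\{N_n|\mathcal T\}$, and put $\eta_n=N_n-\mu_n$. Suppose that*

(a) $\lim_{\delta\to0}\limsup_nv_n^{-1}Ep_\delta(\eta_n)=0$;

(b) *$q(\eta_n)/v_n$ tends in probability to a constant $\tau$;*

(c) *for each $\varepsilon>0$ there are $L$, $\delta>0$ and shifts $a_n$ for which*
$$\limsup_nv_n^{-1}E\{q(\nu_n-\mu_n)+p_\delta(\nu_n-\mu_n)\}\le\varepsilon.$$

*Then $E\{\exp(iv_n^{-1/2}\xi_n(\eta_n))|\mathcal H\}\to e^{-\tau s^2/2}$ in $L^1$.*

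**Proof.** Fix $\varepsilon$ and take the blocks given by (c). Jensen's inequality on each unit cube shows that $E\|\eta_n\|^2$ and $E\|\nu_n-\mu_n\|^2$ are at most $4E\|N_n\|^2=O(v_n)$. For the finitely many blocks meeting $V_n$, put
$$A_B=v_n^{-1/2}\xi_n(\eta_n|_B),\qquad P_B=v_n^{-1/2}\xi_n((\nu_n-\mu_n)|_B).$$
By the independence of $X$ and $N$, we have $P_B=E\{A_B|\mathcal X\vee\mathcal G_B\}$. Also $A_B$ is $\mathcal X\vee\mathcal G_{B'}$-measurable for every later block $B'$. Thus the variables $D_B=A_B-P_B$ are martingale differences for a filtration whose initial σ-field contains $\mathcal H$.

*Step 1.* We show that
$$\sum_BA_B^2\xrightarrow{P}\tau s^2,\qquad E\max_BA_B^2\to0.\tag{4.5}$$
Let $\zeta_n=\sum_z\eta_n(\{z\})^2\delta_z$. Since $|\eta_n(\{z\})|\le1$, we have $\zeta_n\le|\eta_n|$. Write $A_B^2=U_B+U_B'$, where
$$U_B=v_n^{-1}\int_B\xi_n(z)^2\zeta_n(dz)$$
and $U_B'$ is the off-diagonal part of the double integral. For every $\delta'\in(0,1)$,
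$$E\sum_B|U_B'|\le\frac{s_n^2}{v_n}Ep_{\delta'}(\eta_n)+\frac{L^dE\|\eta_n\|^2}{v_n}\sup_{\delta'\le|z|\le L}E|\xi_n(0)\xi_n(z)|.$$
By (4.2) and (a), $E\sum_B|U_B'|\to0$. Lemma 4.1, applied to $\xi_n^2-s_n^2$ and $\zeta_n$, gives
$$E\Big(\sum_BU_B-s_n^2\frac{q(\eta_n)}{v_n}\Big)^2\le\frac{cE\|\eta_n\|^2}{v_n^2b_n}\le\frac c{v_nb_n}\to0.$$
With (b), this proves the first part of (4.5). By the Schwarz inequality,
$$E\sum_BU_B^2\le v_n^{-2}E\xi_n(0)^4\,E\sum_B\zeta_n(B)^2\le\frac{cL^d}{v_nb_n}\to0.$$
The second part follows, because $\max_BA_B^2\le(\sum_BU_B^2)^{1/2}+\sum_B|U_B'|$.

*Step 2.* Apply (4.3) to $\nu_n-\mu_n$ and to each of its restrictions to a block. For each of $q$, $p_\delta$ and $\|\cdot\|^2$, the sum over the blocks is at most the value for the whole measure. Hence (c) gives
$$\limsup_n\Big\{E\Big(\sum_BP_B\Big)^2+E\sum_BP_B^2\Big\}\le2s^2\varepsilon.\tag{4.6}$$

*Step 3.* Let $\varepsilon=\varepsilon_n$ tend to $0$ so slowly that, for the corresponding blocks, (4.5) still holds and the expression in braces in (4.6) tends to $0$. The triangle inequality in $\ell^2$ then gives $\sum_BD_B^2\to\tau s^2$ in probability. Also $E\max_BD_B^2\to0$. Finally,
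$$v_n^{-1/2}\xi_n(\eta_n)-\sum_BD_B=\sum_BP_B\to0\quad\text{in }L^2.$$
Lemma 2.2 completes the proof. ∎

**Proof of Theorem 3.1.** Here $v_n=\lambda|V_n|$. By S.2, the number of blocks of a fixed side $L$ that meet $V_n$ is $(1+o(1))L^{-d}|V_n|$. In particular N.2 holds.

Let $\zeta$ be a random measure of finite intensity which is a function of $N$ commuting almost surely with each translation. The mean ergodic theorem for $z\mapsto\zeta(z+C_0)$, together with S.2, gives
$$\zeta(V_n)/|V_n|\to E\zeta(C_0)\quad\text{in }L^1.\tag{4.7}$$
Taking $\zeta=N$ gives N.1. Since $\mathcal T$ is translation invariant, $\mu$ also commutes with translations. We check the hypotheses of Lemma 4.4 for $\mu_n=\mu|_{V_n}$ and $a_n=0$.

Lemma 2.1 with $\mathcal G=\sigma(N)$ gives $Eq((N-\mu)|_{C_0})=\lambda-\lambda\kappa$. Applying (4.7) to $\sum_z(N-\mu)(\{z\})^2\delta_z$, we obtain (b) with $\tau=1-\kappa$.

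Fix $L$ and put $\nu=\sum_BE\{N|_B\,|\,\mathcal G_B\}$, so that $\nu_n=\nu|_{V_n}$. The random measure $\omega=N+\mu+\nu$ is stationary under $LZ^d$ and has finite local second moments. With $B_0=[0,L)^d$, it follows that
$$\limsup_n\frac{Ep_\delta(\omega|_{V_n})}{v_n}\le\frac1{\lambda L^d}E(\omega\otimes\omega)\{(z,z'):z\in B_0,\ 0<|z-z'|<\delta\}.\tag{4.8}$$
The sets on the right decrease to the empty set as $\delta\to0$, so the right side tends to $0$. This proves (a). It also shows that, for any fixed $L$, the $p_\delta$ term in (c) can be made arbitrarily small.

It remains to bound the $q$ term in (c). Put
$$e(j,r)=\sum_{Q\in\mathcal D_j(0)}E\big[E\{N(Q)|\mathcal F(0,r)\}^2\big].$$
By reverse martingale convergence in $L^2$, $e(j,r)\to\sum_QE\mu(Q)^2$ as $r\to\infty$. By Lemma 2.1 the last sum tends to $\lambda\kappa$ as $j\to\infty$. Given $\varepsilon>0$, choose $j$ and $r$ with $e(j,r)\le\lambda(\kappa+\varepsilon/3)$.

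If $C_k$ is $r$-deep, then Lemma 2.1, (4.4) and Jensen's inequality give
$$Eq((\nu-\mu)|_{C_k})=Eq(\nu|_{C_k})-\lambda\kappa\le e(j,r)-\lambda\kappa\le\lambda\varepsilon/3.$$
For any other unit cube, the left side is at most $Eq(\nu|_{C_k})\le E\nu(C_k)=\lambda$. Consequently
$$\limsup_nv_n^{-1}Eq(\nu_n-\mu_n)\le\varepsilon/3+dr/L.$$
Choose $L\ge3dr/\varepsilon$, and then choose $\delta$ by (4.8). This proves (c).

Since $\langle\theta,Z_n(1)-R_n\rangle=v_n^{-1/2}\xi_n(\eta_n)$ and $\theta$ is arbitrary, Lemmas 4.3 and 4.4 give (3.2). Independence gives $ER_n=0$. By stationarity $Eq(\mu_n)=\kappa v_n$, so (4.3) and (4.8) yield $E\langle\theta,R_n\rangle^2\to\kappa s^2$. This proves the covariance assertion, and (i) follows.

As $R_n$ is $\mathcal H$-measurable, (3.2) says that
$$E\{e^{i\langle\theta,W_n\rangle}|\mathcal H\}-e^{i\langle\theta,R_n\rangle}e^{-(1-\kappa)s^2/2}\to0\quad\text{in }L^1.\tag{4.9}$$
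Comparing moduli for some $\theta$ with $s^2>0$ proves (ii). Taking expectations proves (iii). ∎

**Proof of Theorem 3.2.** We apply Lemma 4.4 with $\mu_n=0$. Condition (a) is N.3. Since $q(N_n)=N(V_n)$, condition (b) holds with $\tau=1$ by N.1.

Two points at distance less than $\delta=2^{-j}$ lie in equal or adjacent dyadic cubes of side $\delta$. Hence
$$q(\nu_n)+p_\delta(\nu_n)\le3^d\sum_k\sum_{Q\in\mathcal D_j(k)}\nu_n(Q)^2.$$
By (4.4) and Jensen's inequality, the expectation of the double sum is at most
$$e_n(j,r)+\sum_{C_k\text{ not }r\text{-deep}}EN_n(C_k)^2.$$
The average of the last sum over the $L^d$ shifts is at most $(dr/L)E\|N_n\|^2$, so this bound holds for some shift $a_n$. Choosing $j,r$ by N.4 and then $L$ large proves (c). Lemmas 4.3 and 4.4 now give the theorem. ∎

**Proof of Corollary 3.3.** By Taylor's formula and dominated convergence,
$$h^{-2}\{\bar f(x_i,h)-f(x_i)\}\to\tfrac12f''(x_i)\int u^2K(u)du\qquad(h\to0).$$
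Also $(N(V_n)\hat h_n^5)^{1/2}\to\gamma$ in probability. Combine these facts with Theorem 3.1(i) or Theorem 3.2. ∎

## 5. Main Results for Particular Point Processes

**Theorem 5.1.** *Let $N$ satisfy S.1. Then $\kappa=0$ in each of the following cases.*

(a) *The tail σ-field of $N$ is trivial.*

(b) *The conditional law of $N|_{C_0}$, given $N$ outside $C_0$, is almost surely absolutely continuous with respect to the law of a homogeneous Poisson process on $C_0$.*

(c) *$N$ is a Cox process whose directing measure has no atoms.*

(d) *$N$ is obtained from another point process by displacing its points by i.i.d. vectors, independent of that process, whose law has no atoms.*

(e) *$d=1$ and $N$ is a renewal process with a non-arithmetic gap distribution.*

**Remark.** Case (a) includes strongly mixing processes, however slow the rate. It also includes determinantal processes whose kernel is a Hermitian, locally trace-class positive contraction, since their tail σ-fields are trivial [3, 11, 14]. The hypothesis of (b) is part of the definition of a Gibbs process, so no restriction on activity or temperature is needed. In (c) and (d) the dependence may have arbitrarily long range.

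The next theorem shows that the hypothesis $\kappa=0$ cannot be dropped from Theorem 3.1(i), even for unconditional convergence.

**Theorem 5.2.** *There is a jointly measurable stationary field $X$, with marginal law uniform on $[0,1)$, that has the following properties.*

(i) *$X_0$ and $X_z$ are independent for $|z|\ge1$. For every $a>0$, their joint densities are bounded uniformly in $|z|\ge a$. In particular A.2, A.4 and A.5 hold for $x_1,\dots,x_m\in(0,1)$.*

(ii) *Let $N$ satisfy S.1, and let the atomic part of $\mu$ be almost surely $Z^d$-periodic. If $V_n=[0,n)^d$, $x_i\in(0,1)$, and A.1 and A.3 hold, then*
$$W_n\xrightarrow{\mathcal D}\tfrac12\mathcal N(0,(1-\kappa)\Sigma)+\tfrac12\mathcal N(0,\Sigma).\tag{5.1}$$
*This mixture is not normal if $\kappa>0$.*

Call $N$ *universal* if $W_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$ whenever A.1–A.5 and S.2 hold.

**Corollary 5.3.** (i) *A stationary renewal process with positive gaps of finite mean is universal if and only if its gap distribution is non-arithmetic.*

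(ii) *Let $N=\sum_{k\in Z^d}\delta_{S+k+J_k}$, where $S$ is uniform on $C_0$ and the $J_k$ are i.i.d. in $C_0$, independent of $S$. Then $\kappa=\sum_yP(J_0=y)^2$, and $N$ is universal if and only if the law of $J_0$ has no atoms.*

**Remark.** When $\kappa>0$ and the atoms of $\mu$ are not periodic, Theorem 3.1 still applies. We do not decide in general whether such a process is universal.

## 6. Proofs of Theorems 5.1, 5.2 and Corollary 5.3

**Proof of Theorem 5.1.** By Lemma 2.1 it suffices to find a σ-field $\mathcal G$, containing $\mathcal T$ up to null sets, such that $E\{N|\mathcal G\}$ has no atoms in $C_0$.

In (a) take the trivial σ-field. In (b) take the σ-field of $N$ outside $C_0$; the conditional mean is then absolutely continuous on $C_0$. In (c) add the directing measure to this σ-field; the conditional mean on $C_0$ is then the directing measure.

In (d), an event of $\mathcal T$ is unaffected by changing finitely many displacements. By Kolmogorov's zero-one law, its conditional probability given the original points $\{y_l\}$ is $0$ or $1$. So we may take $\mathcal G=\sigma(\{y_l\})$. The conditional mean is a countable sum of translates of the displacement law, and has no atoms.

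In (e), let $H$ be the renewal measure, including the unit mass at $0$. Let $G_r$ be the conditional law, given $\mathcal F(0,r)$, of the distance from $-r$ to the next point. For an interval $I\subset[0,1)$,
$$E\{N(I)|\mathcal F(0,r)\}=\int H(I+r-t)G_r(dt).\tag{6.1}$$
The law of the random measure $G_r$ does not depend on $r$. The function $u\mapsto H(I+u)$ is bounded, and tends to $\lambda|I|$ as $u\to\infty$ by Blackwell's renewal theorem [7, Chapter XI]. Hence (6.1) tends to $\lambda|I|$ in probability, and $\mu(dz)=\lambda\,dz$ on $C_0$. ∎

**Proof of Theorem 5.2.** We use random arithmetic progressions modulo $1$. These are a classical example of pairwise independence without a central limit theorem; see Janson [8] for such examples.

Define $\{Y_k:k\in Z^d\}$ by tossing a fair coin. In the first case let
$$Y_k=\alpha_0+\langle\alpha,k\rangle\pmod1,$$
where $\alpha_0$ and the coordinates $\alpha_1,\dots,\alpha_d$ of $\alpha$ are i.i.d. uniform on $[0,1)$. In the second case let the $Y_k$ be i.i.d. uniform on $[0,1)$. In each case $Y$ is stationary and pairwise independent with uniform marginals.

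Let $U$ be uniform on $C_0$ and $\beta$ a standard normal vector, with $Y,U,\beta$ independent. With $[\,\cdot\,]$ denoting the coordinatewise integer part, put
$$X_z=Y_{[z+U]}+\langle\beta,\,z+U-[z+U]\rangle\pmod1.$$
This field is stationary in each case.

Condition on $U$. If $z$ and $z'$ lie in different cells $C_k-U$, as they must when $|z-z'|\ge1$, then $X_z$ and $X_{z'}$ are independent and uniform. If they lie in the same cell, then $X_z$ is uniform and independent of $X_{z'}-X_z$ modulo $1$. This difference is a normal variable of variance at least $|z-z'|^2$, reduced modulo $1$, so its density is at most $1+c/|z-z'|$. This proves (i).

For (ii), let $\mu^{\mathrm{at}}$ be the atomic part of $\mu$. By (4.3) and (4.8), the remaining part of $\mu$ contributes $o(1)$ to $R_n$ in $L^2$. Put $M_n=v_n^{-1/2}\xi_n(\mu^{\mathrm{at}}|_{V_n})$. By (4.9), it suffices to show that $M_n\to0$ in probability in the first case, and that $M_n\xrightarrow{\mathcal D}\mathcal N(0,\kappa s^2)$ in the second.

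*First case.* Let $S_n=n^{-d/2}\sum_{k\in\{0,\dots,n-1\}^d}\xi_n(k)$. The periodicity of $\mu^{\mathrm{at}}$, the stationarity of $X$ and independence give
$$E|M_n|\le\lambda^{-1/2}E\mu^{\mathrm{at}}(C_0)\,E|S_n|.$$
We prove that $E|S_n|\to0$; the normalization $\int K=1$ plays no role here. By linearity we may take $m=1$ and $\theta=1$. Pairwise independence gives $ES_n^2\le\int K^2$. By approximation in $L^2$, we may therefore assume that $K$ is continuously differentiable with compact support.

After absorbing $\langle\beta,U\rangle$ into $\alpha_0$, we have $\xi_n(k)=g_n(\alpha_0+\langle\alpha,k\rangle)$, where $g_n$ has period $1$ and mean $0$. For large $n$ its Fourier coefficients satisfy
$$|\hat g_n(l)|\le cb_n^{1/2}\min(1,(b_n|l|)^{-1}),\qquad\text{so}\quad\sum_{l\ne0}|\hat g_n(l)|^{3/2}\le cb_n^{-1/4}.$$
Parseval's identity in $\alpha_0$ gives
$$T_n:=E\{S_n^2|\alpha\}=\sum_{l\ne0}|\hat g_n(l)|^2\prod_{i=1}^dF_n(l\alpha_i),\qquad F_n(t)=\frac{\sin^2\pi nt}{n\sin^2\pi t}.$$
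Since $F_n(t)\le\min(n,1/(4nt^2))$ for $|t|\le1/2$, we have $\int_0^1F_n(t)^{3/4}dt\le cn^{-1/4}$. For $l\ne0$ the variables $l\alpha_i$ are independent and uniform modulo $1$. The subadditivity of $t\mapsto t^{3/4}$ now yields
$$ET_n^{3/4}\le c(n^db_n)^{-1/4}\to0.$$
Hence $E|S_n|\le ET_n^{1/2}\le(ET_n^{3/4})^{2/3}\to0$.

*Second case.* By periodicity, $q(\mu|_{z+C_0})$ does not depend on $z$. By ergodicity it equals $\lambda\kappa$ almost surely.

Given $(\mu,U,\beta)$, the contributions of the cells $C_k-U$ to $\xi_n(\mu^{\mathrm{at}}|_{V_n})$ are independent and centered. They are bounded by $cb_n^{-1/2}\mu(C_0)$, which is $o(v_n^{1/2})$. The $n^d+O(n^{d-1})$ cells contained in $V_n$ have a common conditional variance $s_n^2\lambda\kappa+\Delta_n$, where $\Delta_n$ is the off-diagonal part. We have
$$E|\Delta_n|\le E\iint_{z\ne z',\ |z|,|z'|\le1}E|\xi_n(z)\xi_n(z')|\,\mu(dz)\mu(dz')\to0$$
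by (4.2) and dominated convergence. Each of the other $O(n^{d-1})$ cells meeting $V_n$ has conditional variance at most $s_n^2\mu(C_0)^2$.

Since $v_n=\lambda n^d$, the conditional variance of $M_n$ tends to $\kappa s^2$ in probability. Lindeberg's theorem, applied conditionally, gives $M_n\xrightarrow{\mathcal D}\mathcal N(0,\kappa s^2)$. ∎

**Proof of Corollary 5.3.** Both kinds of process satisfy S.1. In both parts, sufficiency follows from Theorems 3.1 and 5.1.

(i) In the arithmetic case, rescale the line so that the span is $1$. Then $N$ is carried by a coset $S+Z$, which is $\mathcal T$-measurable. The arithmetic renewal theorem [7, Chapter XI] states that $H(\{k\})\to\lambda$ as $k\to\infty$. Used in (6.1), it gives $\mu=\lambda\sum_k\delta_{S+k}$. Thus $\mu$ is periodic and $\kappa=\lambda>0$. By Theorem 5.2, $N$ is not universal.

(ii) As in Theorem 5.1(d), $\mathcal T\subset\sigma(S)$ up to null sets. Let $A$ be a bounded Borel set and $e_1$ the first unit vector. Given $S$, the sequence $N(A-le_1)$, $l\ge1$, is bounded, stationary and finitely dependent. Hence
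$$E\{N(A)|S\}=\lim_{r\to\infty}\frac1r\sum_{l=1}^rN(A-le_1)\quad\text{a.s.},$$
and the right side is $\mathcal T$-measurable. It follows that $\mu=E\{N|S\}$, which is the sum of the translates of the law of $J_0$ by the vectors $S+k$. This measure is periodic, and $\kappa=\sum_yP(J_0=y)^2$. If the law of $J_0$ has an atom, Theorem 5.2 shows that $N$ is not universal. ∎
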